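# The Capacity of the Dirty Multiple Access Channel with Many Users

Claude

*Autonomous unpublished manuscript*

### Abstract

The $K$-user dirty multiple access channel is considered, in which each transmitter knows one of $K$ independent additive Gaussian interferences. For equal powers and strong interference, Philosof, Zamir, Erez and Khisti showed that time-shared lattice strategies achieve the upper concave envelope of $[\frac12\ln(\frac1K+\mathrm{SNR})]^+$, and gave the outer bound $\frac12\ln(1+\mathrm{SNR})$. It is shown here that, with many users, their scheme cannot be improved at any SNR. When first the interference variances and then $K$ tend to infinity, the sum capacity converges, uniformly in the SNR, to $\mathrm{SNR}/(2e)$ nat for $\mathrm{SNR}\le e$ and to $\frac12\ln\mathrm{SNR}$ for $\mathrm{SNR}\ge e$. In this limit, distributed knowledge of the interference costs exactly a factor $e$ in power at low SNR, and the largest rate loss is exactly $1/(2e)$ nat. For finite $K\ge2$ the capacity is not determined, but with equal powers and strong interference the lattice rate is shown to be within $1/(4K)$ nat of it, and within $0.042$ bit, at every SNR. The converse rests on a sharp, dimension-free entropy inequality that weighs the conditional mean and the conditional variance of a perturbation differently.

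## I. Introduction

We study the $K$-user dirty multiple access channel (MAC)

$$Y=\sum_{i=1}^K X_i+\sum_{i=1}^K S_i+Z. \tag{1}$$

The interference $S_i$ is known non-causally to transmitter $i$ only, and $Z$ is Gaussian noise. We normalize the noise variance to one, so that the power $P$ of each user is also its SNR. Rates are in nats unless bits are indicated.

For $K=1$ this is Costa's dirty-paper channel [2]. Its capacity $\frac12\ln(1+P)$ can be achieved by lattice strategies [3]. The multiuser model is due to Philosof, Zamir, Erez and Khisti [1]. They showed that in the limit of strong interference the sum capacity $C_K(P)$ satisfies

$$R_K(P)\triangleq u.c.e\left\{\Big[\tfrac12\ln\big(\tfrac1K+P\big)\Big]^+\right\}\le C_K(P)\le\tfrac12\ln(1+P), \tag{2}$$

where $u.c.e$ is the upper concave envelope in $P$. They bounded the gap by $0.167$ bit for two users and by $1/2$ bit for any $K$.

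The two sides of (2) agree as $P\to\infty$, but at low SNR even their slopes differ. There the lattice scheme stays silent most of the time and transmits in bursts. It is natural to ask whether a better scheme removes the resulting loss.

Later work studied the loss of single-letter random binning [4], obtained a constant gap for finite interference powers [5], and rederived the lattice rate through compute-and-forward [6]. Stronger outer bounds are known when only one user is dirty [7]. We know of no published improvement of either side of (2).

Our main result is that with many users the lattice scheme is optimal at every SNR:

$$\lim_{K\to\infty}C_K(P)=C_\infty(P)\triangleq\begin{cases}P/(2e),&0\le P\le e,\\[2pt] \frac12\ln P,&P\ge e.\end{cases} \tag{3}$$

Here the strong-interference limit is taken first, for each $K$. The result follows from a new outer bound that holds for every $K$. That bound also shows that $R_K(P)$ is within $1/(4K)$ nat, and within $0.042$ bit, of $C_K(P)$ for all $K\ge2$ and all $P$.

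The difficulty lies in the linear part of (3). A converse must be tight for silence, for a good lattice at SNR $e$, and for every time-shared mixture of the two. The usual step, which bounds an entropy by that of a Gaussian vector of the same power, is not tight for such mixtures. We replace it by an inequality (Theorem 1) whose proof treats the eigenvalues of an optimal transport map one at a time.

Several ingredients of that proof come from earlier work. The quantity that we interpolate is a variant of the Augustin–Csiszár information [8], with a cost of the weak-transport type of [9]. Differentiating with respect to the order follows Gross [10], and controlling a derivative through a strongly log-concave tilted measure follows [11]. The eigenvalue estimates are those of Caffarelli [12] and Kolesnikov [13]. A monotone interpolation of a related penalized entropy is used, for a different purpose, in [14].

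Section II defines the problem. Section III states the entropy inequality and derives the outer bound. Section IV gives the many-user capacity and the gap for finite $K$. Section V proves the entropy inequality. Section VI treats unequal powers and parallel channels, and Section VII concludes.

## II. Problem Formulation

### A. The Channel Model

The channel (1) is used $n$ times. The vectors $\mathbf S_i\sim\mathcal N(\mathbf 0,Q_iI_n)$ and $\mathbf Z\sim\mathcal N(\mathbf 0,I_n)$ are independent. The messages $M=(M_1,\dots,M_K)$ are independent and uniform, with sum rate $R$. A random variable $\Omega$, independent of everything else, is known to all terminals and supplies any dithers. Encoder $i$ sends a function $\mathbf X_i$ of $(M_i,\Omega,\mathbf S_i)$, subject to

$$E\|\mathbf X_i\|^2\le nP_i .$$

A rate is achievable if the average error probability can be made to vanish as $n\to\infty$. Our outer bounds remain valid when every encoder knows all of $M$.

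For $P_1=\dots=P_K=P$, we denote by $C_K(P)$ the upper limit of the sum capacity as $\min_iQ_i\to\infty$. This is the *strong interference* regime of [1].

### B. The Lattice Inner Bound

In the scheme of [1], all users precode modulo a common lattice with scaling factor $\alpha$. The receiver sees a modulo-lattice channel with noise power $\alpha^2+K(1-\alpha)^2P$, whatever the interferences are. The choice $\alpha=KP/(1+KP)$ gives the sum rate $\frac12\ln(\frac1K+P)$. Time sharing then gives $R_K(P)$, which may be divided among the users in any way [1, Cor. 6].

For $K\ge2$, let $t_K\in(1,e)$ solve $t(1-\ln t)=1/K$. Writing the envelope through its tangents gives

$$R_K(P)=\frac12\Big(\ln t-1+\frac1{Kt}\Big)+\frac{P}{2t},\qquad t=\max\Big\{t_K,\;P+\frac1K\Big\}. \tag{4}$$

Since $C_\infty$ is the upper concave envelope of $[\frac12\ln P]^+$, we have $R_K\ge C_\infty$ for every $K$.

## III. Outer Bounds for the $K$-User Dirty MAC

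### A. An Entropy Inequality

For jointly distributed random vectors $\mathbf A$ and $\mathbf W$, define

$$B=E\big\|E[\mathbf W|\mathbf A]\big\|^2,\qquad V=E\big\|\mathbf W-E[\mathbf W|\mathbf A]\big\|^2 .$$

For $L\ge1$, define

$$\bar L=Le^{1/L},\qquad b(L)=\tfrac12\Big(\ln L-1+\frac1L\Big)=\tfrac12(\ln\bar L-1).$$

We set $h=-\infty$ for a vector without a density.

**Theorem 1 (entropy inequality).** *Let $\mathbf A$ and $\mathbf W$ be jointly distributed in $\mathbb R^n$, with finite second moments. Let $\mathbf Z\sim\mathcal N(\mathbf 0,I_n)$ be independent of $\mathbf A$. For every $L\ge1$,*

$$h(\mathbf A+\mathbf W)-h(\mathbf A+\mathbf Z)\le n\,b(L)+\frac{B}{2L}+\frac{V}{2\bar L}. \tag{5}$$

*In particular,*

$$h(\mathbf A+\mathbf W)-h(\mathbf A+\mathbf Z)\le\frac B2+\frac V{2e}. \tag{6}$$

*Proof:* See Section V. $\square$

Equality holds in (5) when $\mathbf A$ is constant and $\mathbf W\sim\mathcal N(\mathbf 0,\bar LI_n)$. For $L>1$ it also holds when $\mathbf A\sim\mathcal N(\mathbf 0,I_n/(L-1))$ and $\mathbf W=(L-1)\mathbf A$. Taking $L=1$ in the first example and $L\downarrow1$ in the second shows that neither constant in (6) can be reduced.

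Since $V=E\|\mathbf W\|^2-B$ and $\bar L>L$, the right side of (5) increases with $B$ when $E\|\mathbf W\|^2$ is fixed. We may therefore replace $B$ by any upper bound $B'$, provided that we replace $V$ by $E\|\mathbf W\|^2-B'$.

### B. The Outer Bound

The idea is to let $\mathbf A$ be the noiseless channel output, and to let $\mathbf W$ remove the signal of one user *chosen at random*. That user's interference is then uncancelled, so $\mathbf A+\mathbf W$ has almost the largest possible entropy. Given the messages, the users' signals are independent, so only a fraction $1/K$ of the power of $\mathbf W$ can lie in its conditional mean. Almost all of the power is thus charged at the lower rate in (6).

**Theorem 2 (outer bound).** *Let $L\ge1$, and let $(\lambda_1,\dots,\lambda_K)$ be a probability vector. Every achievable sum rate satisfies*

$$R\le b(L)+\sum_{j=1}^K\frac{\lambda_jP_j}{2\big(\lambda_jL+(1-\lambda_j)\bar L\big)}+\Delta, \tag{7}$$

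*where, with $Q=\sum_jQ_j$ and $\Pi=e^2\sum_jP_j$,*

$$\Delta=\frac12\ln\frac{1+\big(\sqrt Q+\sum_j\sqrt{P_j}\big)^2}{Q}+\sqrt{\frac{\Pi}{Q}}+\frac{\Pi}{2\min_jQ_j}.$$

*For fixed $K$ and fixed powers, $\Delta\to0$ as $\min_jQ_j\to\infty$.*

*Proof:* Let $\Theta=(M,\Omega)$. By Fano's inequality and the maximum entropy bound,

$$nR\le\frac n2\ln\Big(2\pi e\Big[1+\big(\sqrt Q+\textstyle\sum_j\sqrt{P_j}\big)^2\Big]\Big)-h(\mathbf Y|\Theta)+o(n). \tag{8}$$

Put $\bar{\mathbf X}_j=\mathbf X_j-E[\mathbf X_j|\Theta]$. Given $\Theta$, the pairs $(\mathbf S_j,\bar{\mathbf X}_j)$ are independent and have zero mean. Let $I$ be an independent index with distribution $\lambda$, and define

$$D_j=\lambda_jL+(1-\lambda_j)\bar L,\qquad \nu_j=\bar L/D_j\in[1,e],$$

$$\mathbf A=\sum_j(\mathbf X_j+\mathbf S_j),\qquad \mathbf W=\sum_j\xi_j\bar{\mathbf X}_j,\qquad \xi_j=\nu_j\mathbf 1\{I\ne j\}-1 .$$

Then $E\xi_j=-\lambda_jL/D_j$ and $\mathrm{Var}(\xi_j)=\lambda_j(1-\lambda_j)\bar L^2/D_j^2$. Hence

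$$\frac{(E\xi_j)^2}{2L}+\frac{\mathrm{Var}(\xi_j)}{2\bar L}=\frac{\lambda_j}{2D_j}. \tag{9}$$

Fix a value of $\Theta$. The $\bar{\mathbf X}_j$ are orthogonal, and $\mathbf A$ is a function of the interferences. Therefore

$$E\|\mathbf W\|^2=\sum_jE\xi_j^2\;E\|\bar{\mathbf X}_j\|^2,$$

$$B\le E\big\|E[\mathbf W|\mathbf S_1,\dots,\mathbf S_K]\big\|^2=\sum_j(E\xi_j)^2\,E\|\bar{\mathbf X}_j\|^2 .$$

Apply Theorem 1, use (9), and average over $\Theta$. Since $\mathbf Y=\mathbf A+\mathbf Z$, we get

$$h(\mathbf A+\mathbf W|\Theta)-h(\mathbf Y|\Theta)\le n\,b(L)+n\sum_j\frac{\lambda_jP_j}{2D_j}. \tag{10}$$

It remains to bound $h(\mathbf A+\mathbf W|\Theta)$ from below. Put $\mathbf S=\sum_j\mathbf S_j$ and $\mathbf E_i=\sum_{j\ne i}\nu_j\bar{\mathbf X}_j$, so that $E\|\mathbf E_i\|^2\le n\Pi$. Given $I=i$, the vector $\mathbf A+\mathbf W$ equals $\mathbf S+\mathbf E_i$ plus a function of $\Theta$.

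We use a continuity estimate in the spirit of [15]. Given $\Theta$ and $(\mathbf S_j)_{j\ne i}$, the vectors $\mathbf S+\mathbf E_i$ and $\mathbf S$ are Gaussian with covariance $Q_iI_n$, and their means differ by $\mathbf E_i$. By convexity of the divergence,

$$D(P_{\mathbf S+\mathbf E_i|\Theta}\,\|\,P_{\mathbf S}\,|\,P_\Theta)\le\frac{n\Pi}{2Q_i}.$$

Consequently,

$$\begin{aligned}h(\mathbf S+\mathbf E_i|\Theta)&=\frac n2\ln(2\pi Q)+\frac{E\|\mathbf S+\mathbf E_i\|^2}{2Q}-D(P_{\mathbf S+\mathbf E_i|\Theta}\,\|\,P_{\mathbf S}\,|\,P_\Theta)\\&\ge\frac n2\ln(2\pi eQ)-n\sqrt{\frac\Pi Q}-\frac{n\Pi}{2Q_i},\end{aligned}\tag{11}$$

where the last step also uses the Cauchy–Schwarz inequality. Finally,

$$h(\mathbf A+\mathbf W|\Theta)\ge h(\mathbf A+\mathbf W|\Theta,I)=\sum_i\lambda_i\,h(\mathbf S+\mathbf E_i|\Theta).$$

Combining this with (8), (10) and (11) gives (7). $\square$

Taking $\lambda_j=1/K$ gives the following.

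**Corollary 1 (equal powers).** *In the limit of strong interference, for every $L\ge1$,*

$$C_K(P)\le b(L)+\frac{P}{2\tau_K(L)},\qquad \tau_K(L)\triangleq\frac LK+\Big(1-\frac1K\Big)Le^{1/L}. \tag{12}$$

For $K=1$, the choice $L=1+P$ returns $\frac12\ln(1+P)$. For $K\ge2$ we have $\tau_K(L)>L$, so (12) is strictly below the outer bound in (2) at every $P>0$.

## IV. The Many-User Dirty MAC

### A. Capacity at Every SNR

**Theorem 3 (many-user capacity).** *For equal powers, in the limit of strong interference, and for every $K$ and $P$,*

$$C_\infty(P)\le C_K(P)\le C_\infty\Big(\frac{K}{K-1+1/e}\,P\Big). \tag{13}$$

*Hence $C_K(P)\to C_\infty(P)$ as $K\to\infty$, uniformly in $P$.*

*Proof:* The lower bound is $R_K\ge C_\infty$. For the upper bound, $L\ge\bar L/e$ gives

$$\tau_K(L)\ge\bar L\,\frac{K-1+1/e}{K}.$$

As $L$ ranges over $[1,\infty)$, $\bar L$ ranges over $[e,\infty)$. Moreover,

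$$\min_{\bar L\ge e}\Big\{\tfrac12(\ln\bar L-1)+\frac{x}{2\bar L}\Big\}=C_\infty(x).$$

Thus (12) implies (13). Since $xC_\infty'(x)\le\frac12$, the two sides of (13) differ by at most $\frac12\ln\frac K{K-1+1/e}$. $\square$

For $P<e$, the limit is attained by transmitting at SNR $e$ during a fraction $P/e$ of the time, with $\alpha=1$.

A single encoder that knew all the interferences would achieve $\frac12\ln(1+P)$. Theorem 3 determines exactly what is lost relative to it.

**Corollary 2 (the price of distributed side information).** *For equal powers and strong interference,*

$$\sup_{K,P}\Big\{\tfrac12\ln(1+P)-C_K(P)\Big\}=\frac1{2e}\ \text{nat}\approx0.265\ \text{bit}. \tag{14}$$

*Furthermore, for $K\ge2$,*

$$\frac1{2t_K}\le\sup_{P>0}\frac{C_K(P)}{P}\le\frac1{2\big(e-(e-1)/K\big)}, \tag{15}$$

*and both bounds tend to $1/(2e)$ as $K\to\infty$.*

*Proof:* By Theorem 3, the supremum in (14) is the maximum of $\frac12\ln(1+P)-C_\infty(P)$. This is attained at $P=e-1$. The bounds in (15) follow from (4) and from (12) with $L=1$. $\square$

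The single-encoder slope is $1/2$, so the low-SNR power penalty tends to $e$, or $4.34$ dB. For two users, (15) places the slope between $0.231$ and $0.269$ nat per unit SNR, a gap of about $0.64$ dB.

### B. The Gap for a Finite Number of Users

**Theorem 4 (uniform gap).** *For equal powers, in the limit of strong interference, and for every $K\ge2$ and $P>0$,*

$$0\le C_K(P)-R_K(P)\le\frac1{4K}\min\Big\{1,\frac{e^2}{P^2}\Big\}\ \text{nat}. \tag{16}$$

*In addition, $C_K(P)-R_K(P)<0.042$ bit.*

*Proof:* See Appendix III. $\square$

Thus no scheme can raise the rate of [1] by more than $0.042$ bit in this setting, for any number of users and at any SNR.

## V. Proof of the Entropy Inequality

We connect the two sides of (5) by a family of maximization problems, and show that the maximum is monotone along the family. Below, $\mathrm{Var}$ is the trace of the covariance matrix and $J$ is the trace of the Fisher information matrix.

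### A. Preliminary: Strongly Log-Concave Densities

The first lemma compares a strongly log-concave vector with a mixture of scalar Gaussian variables of bounded variance.

**Lemma 1.** *Let $\mathbf U$ have a smooth density $e^{-\Psi}$ on $\mathbb R^n$, with $\nabla^2\Psi\succeq I_n/\kappa_1$ and $J(\mathbf U)<\infty$. There is a random variable $\kappa\in(0,\kappa_1]$ such that*

$$\frac2nh(\mathbf U)=\ln(2\pi e)+E\ln\kappa,\qquad\frac1n\mathrm{Var}(\mathbf U)\le E\kappa,\qquad\frac1nJ(\mathbf U)\ge E\frac1\kappa. \tag{17}$$

*Proof:* Let $\mathbf G$ be standard Gaussian, and let $T$ be the Brenier map for which $T(\mathbf G)$ has the law of $\mathbf U$. Both densities are smooth and positive, so $T$ is a diffeomorphism with a symmetric positive definite Jacobian [16]. By Caffarelli's contraction theorem [12], $\nabla T\preceq\sqrt{\kappa_1}\,I_n$. Let $\kappa$ be the square of a uniformly chosen eigenvalue of $\nabla T(\mathbf G)$.

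The change of variables formula gives $h(\mathbf U)=h(\mathbf G)+E\ln\det\nabla T(\mathbf G)$, which is the first claim. The Gaussian Poincaré inequality gives $\mathrm{Var}(\mathbf U)\le E\|\nabla T(\mathbf G)\|_{HS}^2$, which is the second.

For the third claim we use [13, Thm. 3.1]. It states that if $\mu$ has finite second moment and finite Fisher information, and the Brenier map $\nabla\Phi$ sends $\mu$ to the standard Gaussian law, then $J(\mu)\ge\int\|\nabla^2\Phi\|_{HS}^2\,d\mu$. Here $\nabla\Phi=T^{-1}$, so $J(\mathbf U)\ge E\|\nabla T(\mathbf G)^{-1}\|_{HS}^2$. $\square$

### B. An Interpolating Family

Fix $L\ge1$. The family is indexed by $\ell\in(0,L)$, and a prime denotes differentiation with respect to $\ell$.

**Lemma 2 (the path).** *There are smooth functions $\theta>0$, $r>0$ and $d$ on $(0,L)$ with the following properties.*

**a)** *$\ell\theta<r$.*

**b)** *As $\ell\to0$, we have $\theta\to\infty$, $r\to1$ and $d\to0$. As $\ell\to L$, we have $\theta\to0$, $r/\theta\to\bar L$ and $d\to b(L)$.*

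**c)** *Let $\kappa_1=1+1/\theta$, $\alpha_1=\theta r'/r-\theta'-\theta^2/r$ and $\alpha_2=\theta(1+\theta)/r$. Then $\alpha_1>0$, and*

$$f(\kappa)\triangleq\theta'\ln\kappa+\alpha_1(\kappa-1)+\alpha_2\Big(1-\frac1\kappa\Big)-2d'\le0\quad\text{for }0<\kappa\le\kappa_1. \tag{18}$$

*Proof:* See Appendix I. $\square$

For $L=1$, the path is $r=1-\ell=e(1+1/\theta)^{-(1+\theta)}$ and $d=0$. This is where the constant $e$ in (3) comes from.

Assume for now that $\mathbf A$ takes finitely many values. Consider all conditional laws of $\mathbf W$ given $\mathbf A$ for which $E\|\mathbf W\|^2$ and $h(\mathbf A+\mathbf W)$ are finite. For these, $h(\mathbf W|\mathbf A)$ is finite too, since it differs from $h(\mathbf A+\mathbf W)$ by at most $H(\mathbf A)$. Define

$$F_\ell(\mathbf W)=h(\mathbf A+\mathbf W)+\theta\Big[h(\mathbf W|\mathbf A)-\frac n2\ln(2\pi r)-\frac V{2r}\Big]-\frac B{2\ell}-nd, \tag{19}$$

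and let $G(\ell)=\sup_{\mathbf W}F_\ell(\mathbf W)$.

**Lemma 3 (the maximizer).** *The function $G$ is finite and continuous on $(0,L)$. For each $\ell$, the supremum is attained by a $\mathbf W$ with the following properties.*

**a)** *Each conditional density $p$ of $\mathbf W$ given $\mathbf A$ is smooth, has finite Fisher information, and satisfies $-\nabla^2\ln p\succeq I_n/(r\kappa_1)$.*

**b)** *Let $k=V/(nr)$ and $j=rJ(\mathbf W|\mathbf A)/n$, where the Fisher information is averaged over $\mathbf A$. Then*

$$\frac B{n\ell^2}=\alpha_2(1-j)-\frac{\theta^2}r(k-1). \tag{20}$$

*Proof:* See Appendix II. $\square$

### C. Proof of Theorem 1

*Step 1: $G$ is nonincreasing.* Fix $\ell$ and the maximizer $\mathbf W$ of Lemma 3. Put $\chi=\frac2nh(\mathbf W|\mathbf A)-\ln(2\pi er)$. Differentiating (19) with $\mathbf W$ held fixed, and then using (20), gives

$$\begin{aligned}\frac2n\,\partial_\ell F_\ell(\mathbf W)&=\theta'(\chi+1-k)+\frac{\theta r'}r(k-1)+\frac B{n\ell^2}-2d'\\&=\theta'\chi+\alpha_1(k-1)+\alpha_2(1-j)-2d'.\end{aligned}$$

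Apply Lemma 1 to each conditional law of $\mathbf W/\sqrt r$, and average over $\mathbf A$. This gives a random variable $\kappa\in(0,\kappa_1]$ with $\chi=E\ln\kappa$, $k\le E\kappa$ and $j\ge E(1/\kappa)$. Since $\alpha_1,\alpha_2>0$, (18) yields

$$\frac2n\,\partial_\ell F_\ell(\mathbf W)\le Ef(\kappa)\le0 .$$

For $\tilde\ell<\ell$ it follows that

$$G(\tilde\ell)\ge F_{\tilde\ell}(\mathbf W)\ge G(\ell)-o(\ell-\tilde\ell).$$

So the upper left Dini derivative of $G$ is nonpositive everywhere. As $G$ is continuous, it is nonincreasing.

*Step 2: the limit $\ell\to0$.* Let $\rho$ be the density of $\mathbf A+\mathbf Z$, and put $\psi=-\ln\rho$. Then $\psi$ is continuous and $0\le\psi(\mathbf x)\le c(1+\|\mathbf x\|^2)$ for some $c$. By Lemma 2a, $B/(2\ell)\ge\theta B/(2r)$. Also $h(\mathbf A+\mathbf W)\le E\psi(\mathbf A+\mathbf W)$. Hence

$$F_\ell(\mathbf W)\le E\psi(\mathbf A+\mathbf W)-\theta D\big(P_{\mathbf W|\mathbf A}\,\|\,\mathcal N(\mathbf 0,rI_n)\,|\,P_{\mathbf A}\big)-nd .$$

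Write $\psi_r=\psi(\mathbf A+\sqrt r\,\mathbf Z)$. The Gibbs variational principle, together with $\ln x\le x-1$ and $e^x-1\le xe^x$, gives

$$G(\ell)+nd\le\theta\,E\ln E\big[e^{\psi_r/\theta}\,\big|\,\mathbf A\big]\le E\big[\psi_re^{\psi_r/\theta}\big].$$

By Lemma 2b and dominated convergence, the right side tends to $E\psi(\mathbf A+\mathbf Z)=h(\mathbf A+\mathbf Z)$, while $d\to0$. With Step 1, this shows that $G(\ell)\le h(\mathbf A+\mathbf Z)$ for all $\ell$.

*Step 3: the limit $\ell\to L$.* Take any $\mathbf W$ as in the theorem. We may assume that $h(\mathbf A+\mathbf W)$ is finite. By Lemma 2b, $\theta\to0$, $\theta\ln r\to0$ and $\theta/r\to1/\bar L$. Therefore

$$F_\ell(\mathbf W)\to h(\mathbf A+\mathbf W)-\frac V{2\bar L}-\frac B{2L}-n\,b(L).$$

Since $F_\ell(\mathbf W)\le h(\mathbf A+\mathbf Z)$, this proves (5) when $\mathbf A$ takes finitely many values.

*Step 4: general $\mathbf A$.* Let $\mathbf A_m=E[\mathbf A|\mathcal F_m]$, where the finite $\sigma$-fields $\mathcal F_m$ increase to $\sigma(\mathbf A)$. Put $\mathbf W_m=\mathbf W+\mathbf A-\mathbf A_m$. Then $\mathbf A_m+\mathbf W_m=\mathbf A+\mathbf W$, and $\mathbf A_m\to\mathbf A$ in mean square. Hence $E\|\mathbf W_m\|^2\to E\|\mathbf W\|^2$.

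Moreover, $E[\mathbf W_m|\mathbf A_m]=E[\mathbf W|\mathbf A_m]$, which has second moment at most $B$. The function $\psi$ associated with $\mathbf A+\mathbf Z$ is again continuous and of at most quadratic growth, so

$$h(\mathbf A_m+\mathbf Z)\le E\psi(\mathbf A_m+\mathbf Z)\to h(\mathbf A+\mathbf Z).$$

Applying (5) to $(\mathbf A_m,\mathbf W_m)$ and letting $m\to\infty$ completes the proof. $\square$

## VI. Extensions

### A. Unequal Powers

Only the weakest users need to be numerous.

**Corollary 3.** *Suppose that every user has power at least $P$, and that $k\ge1$ users have power at most $P'$. In the limit of strong interference, the sum capacity $C$ satisfies*

$$C_\infty(P)\le C\le C_\infty\Big(\frac k{k-1+1/e}\,P'\Big),$$

*whatever the number and the powers of the other users.*

*Proof:* For the lower bound, let all users transmit with power $P$. For the upper bound, take $\lambda$ in Theorem 2 uniform on the $k$ users, and argue as in Theorem 3. $\square$

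### B. Parallel Channels

Let each use of (1) consist of $m$ parallel channels with independent noises of variances $N_1,\dots,N_m>0$. Each user has total power $P>0$ per use, and the interferences are white. With many users, water-filling is replaced by an on–off allocation.

**Corollary 4.** *When first the interference variances and then $K$ tend to infinity, the sum capacity of the parallel channel tends to*

$$\min_{t>0}\Big\{\frac P{2t}+\sum_{s=1}^m\Big[\frac12\ln\frac t{eN_s}\Big]^+\Big\}. \tag{21}$$

*Proof:* Fix $t$. Let $\mathbf Z'$ be white Gaussian noise of variance $t/e$. Let $\mathbf Z''$ be Gaussian noise of variance $\max\{N_s,t/e\}$ on channel $s$. Then

$$h(\mathbf A+\mathbf Z')\le h(\mathbf A+\mathbf Z'')\le h(\mathbf A+\mathbf Z)+n\sum_s\Big[\frac12\ln\frac t{eN_s}\Big]^+ .$$

The second inequality is equivalent to $I(\mathbf A;\mathbf A+\mathbf Z'')\le I(\mathbf A;\mathbf A+\mathbf Z)$.

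By scaling, (6) gives $h(\mathbf A+\mathbf W)-h(\mathbf A+\mathbf Z')\le(eB+V)/(2t)$. Now repeat the proof of Theorem 2 with $L=1$ and $\lambda_j=1/K$. In the limit of strong interference, the sum rate is at most the expression in braces in (21), with $P$ multiplied by $K/(K-1+1/e)$.

For achievability, use power $t$ on every channel with $eN_s<t$, use it for a fraction of the time on channels with $eN_s=t$, and leave the other channels idle. The level $t$ and the fraction can be chosen so that the total power is $P$. While channel $s$ is active, lattice strategies achieve $\frac12\ln(t/N_s)=\frac12+\frac12\ln\frac t{eN_s}$ on it. The average number of active channels is $P/t$, so the total rate equals the expression in braces. $\square$

## VII. Summary

We determined the strong-interference sum capacity of the equal-power dirty MAC in the limit of many users, at every SNR. It coincides with the limiting rate of the time-shared lattice strategies of [1], including the linear part at low SNR. For finite $K$, that scheme can be improved by at most $1/(4K)$ nat.

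Whether $C_K(P)=R_K(P)$ for every finite $K$ and every $P$ is not settled here. Our bound on the cost of $\mathbf W$ uses only the orthogonality of the users' signals, and closing the remaining gap appears to require their full independence.

## Appendix I

### Proof of Lemma 2

Put $\gamma=1-1/L\in[0,1)$. For $\ell\in(0,L)$, define

$$u=1+\gamma\ell,\qquad y=1-\ell/L\in(0,1),\qquad z=\gamma y .$$

Let $\theta$ solve

$$g(\theta)\triangleq(1+\theta)\ln\frac{1+\theta}{\theta+z}=1-\gamma-\ln y. \tag{22}$$

With $x=(1+\theta)/(\theta+z)>1$, we have $\partial g/\partial\theta=\ln x+1-x<0$. So $g$ decreases from $-\ln z$ (which is $+\infty$ if $\gamma=0$) to $1-z$. The right side of (22) lies strictly between these values, because $1-\gamma<-\ln\gamma$ and $\gamma(1-y)<-\ln y$. Hence $\theta\in(0,\infty)$ is unique, and it is smooth in $\ell$.

Define

$$\kappa_0=1+\frac z\theta<\kappa_1,\qquad r=\frac{uy}{\kappa_0},\qquad 2d=\ln u+\theta\ln\kappa_0-\gamma .$$

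Then (22) is equivalent to

$$(1+\theta)\ln\kappa_1+\ln r-2d=1. \tag{23}$$

**a)** The inequality $\ell\theta<r$ is equivalent to $\ell(\theta+z)<uy$, and hence to $\theta<y/\ell$. We have $y/\ell=y(1-\gamma)/(1-y)$. At this point $x=1/y$, and

$$g(y/\ell)=-\frac{1-\gamma y}{1-y}\ln y=(1-\gamma)\frac{-y\ln y}{1-y}-\ln y<1-\gamma-\ln y .$$

Since $g$ is decreasing, $\theta<y/\ell$.

**b)** As $\ell\to0$, we have $u,y\to1$ and $z\to\gamma$. The right side of (22) tends to $1-\gamma$. For $z=\gamma$, the function $g$ exceeds $1-\gamma$ at every $\theta\in[0,\infty)$, so $\theta\to\infty$. Then $\kappa_0\to1$ and $\theta\ln\kappa_0\to\gamma$. Hence $r\to1$ and $d\to0$.

As $\ell\to L$, we have $y\to0$ and $u\to L$. By part a), $\theta\to0$ and $\theta\ln y\to0$. By (22),

$$\ln(yx)=\frac{1-\gamma+\theta\ln y}{1+\theta}\to\frac1L .$$

Therefore $r/\theta=uyx/(1+\theta)\to\bar L$. Also $0\le\theta\ln\kappa_0\le z\to0$, so $2d\to\ln L-\gamma=2b(L)$.

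**c)** Rewrite (18) as

$$f(\kappa)=\theta'(\ln\kappa-\kappa+1)+\frac{\theta r'}r(\kappa-1)+\frac{\theta(\kappa-1)\big(1-\theta(\kappa-1)\big)}{r\kappa}-2d'.$$

We show that $f$ vanishes at $\kappa_1$ and has a double zero at $\kappa_0$.

Since $\theta(\kappa_1-1)=1$, we have

$$f(\kappa_1)=\theta'\Big(\ln\kappa_1-\frac1\theta\Big)+\frac{r'}r-2d'.$$

This is the derivative of the left side of (23), so it is zero.

At $\kappa_0$ we use $\theta(\kappa_0-1)=z$, $r\kappa_0=uy$, $zy'=z'y$ and

$$\frac{r'}r=\frac\gamma u+\frac{y'}y-\frac{\kappa_0'}{\kappa_0},\qquad 2d'=\frac\gamma u+\theta'\ln\kappa_0+\frac{\theta\kappa_0'}{\kappa_0}.$$

Substitution gives

$$f(\kappa_0)=z'-\theta'(\kappa_0-1)-\theta\kappa_0'=z'-\big(\theta(\kappa_0-1)\big)'=0 .$$

Similarly,

$$\frac{df}{d\kappa}(\kappa_0)=-\frac{z'}{\kappa_0}+\theta\Big(\frac\gamma u+\frac{y'}y\Big)+\frac{\theta(1+\theta)-\theta^2\kappa_0^2}{\kappa_0uy}=\frac{\theta\,(uy'+1-z)}{\kappa_0uy}.$$

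This vanishes, because $y'=-(1-\gamma)$ and $u(1-\gamma)+z=1$.

By Rolle's theorem, $df/d\kappa$ has another zero $\kappa_*\in(\kappa_0,\kappa_1)$. Thus the polynomial

$$\kappa^2\,\frac{df}{d\kappa}=\alpha_1\kappa^2+\theta'\kappa+\alpha_2$$

has two distinct positive roots. Since $\alpha_2>0$, we get $\alpha_1=\alpha_2/(\kappa_0\kappa_*)>0$. Hence $f$ increases to zero on $(0,\kappa_0]$, decreases on $[\kappa_0,\kappa_*]$, and increases to zero on $[\kappa_*,\kappa_1]$. This proves (18). $\square$

## Appendix II

### Proof of Lemma 3

Let $\mathbf A$ take the value $a$ with probability $\pi_a>0$. Put $\mathbf U=\mathbf A+\mathbf W$ and $m_a=E[\mathbf W|\mathbf A=a]$. Define

$$\epsilon=\frac\theta{1+\theta},\qquad t=\frac r\epsilon=r\kappa_1,\qquad\eta=t-(1+\theta)\ell .$$

By Lemma 2a, $0<\eta<t$. We have $h(\mathbf W|\mathbf A)=h(\mathbf U)+H(\mathbf A|\mathbf U)-H(\mathbf A)$. Hence, up to a continuous function of $\ell$ that does not depend on $\mathbf W$, the quantity $F_\ell/(1+\theta)$ equals

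$$\tilde F(\mathbf W)=h(\mathbf U)+\epsilon H(\mathbf A|\mathbf U)-\frac V{2t}-\frac B{2(t-\eta)}.$$

*A finite-dimensional dual.* For $w_a\in\mathbb R$ and $\delta_a\in\mathbb R^n$, define

$$\phi_a(\mathbf x)=\exp\Big(w_a-\frac{\|\mathbf x-a-\delta_a\|^2}{2t}\Big),\qquad\phi=\Big(\sum_a\phi_a^{1/\epsilon}\Big)^{\epsilon},$$

$$\Gamma(w,\delta)=\ln\int\phi-\sum_a\pi_aw_a+\sum_a\pi_a\frac{\|\delta_a\|^2}{2\eta}.$$

For any $\mathbf W$, the Gibbs inequality gives

$$\epsilon H(\mathbf A|\mathbf U)+E\ln\phi_{\mathbf A}(\mathbf U)\le E\ln\phi(\mathbf U),\qquad h(\mathbf U)+E\ln\phi(\mathbf U)\le\ln\int\phi. \tag{24}$$

Also, $E\|\mathbf W-\delta_{\mathbf A}\|^2=V+\sum_a\pi_a\|m_a-\delta_a\|^2$. By the Cauchy–Schwarz inequality,

$$\frac{\|m_a-\delta_a\|^2}t\le\frac{\|m_a\|^2}{t-\eta}+\frac{\|\delta_a\|^2}\eta. \tag{25}$$

Together these give $\tilde F(\mathbf W)\le\Gamma(w,\delta)$ for all $\mathbf W$, $w$ and $\delta$.

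Adding a constant to all the $w_a$ does not change $\Gamma$, so we may take $\max_aw_a=0$. Then $\int\phi\ge(2\pi t)^{n/2}$, and $\Gamma$ tends to infinity with $\|(w,\delta)\|$. Hence $\Gamma$ attains its minimum. At a minimizer, define the joint law of $(\mathbf A,\mathbf U)$ by

$$q(\mathbf x)\Big(\frac{\phi_a(\mathbf x)}{\phi(\mathbf x)}\Big)^{1/\epsilon},\qquad q=\frac\phi{\int\phi}. \tag{26}$$

Stationarity in $w_a$ says that (26) gives probability $\pi_a$ to the value $a$, so this law is admissible. Stationarity in $\delta_a$ says that

$$\frac{m_a-\delta_a}t=-\frac{\delta_a}\eta=\frac{m_a}{t-\eta}. \tag{27}$$

By (26) and (27), equality holds in (24) and (25). Thus $\max\tilde F=\min\Gamma$, and (26) is a maximizer. This common value is both a supremum and an infimum of continuous functions of $\ell$. It is therefore continuous, and so is $G$.

**a)** By (26), $\mathbf U$ has density $q$, and its conditional density given $\mathbf A=a$ is

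$$p_a(\mathbf x)\propto\exp\Big(-\frac{\|\mathbf x-a-\delta_a\|^2}{2r}\Big)\,q(\mathbf x)^{-1/\theta}. \tag{28}$$

The function $\ln q(\mathbf x)+\|\mathbf x\|^2/(2t)$ is $\epsilon$ times the logarithm of a finite sum of exponentials of affine functions. It is smooth and convex, and its gradient is bounded. Hence

$$-\nabla^2\ln p_a\succeq\Big(\frac1r-\frac1{\theta t}\Big)I_n=\frac1tI_n .$$

So $p_a$ has Gaussian tails and its score grows at most linearly. This proves a), and justifies the integrations by parts below.

**b)** Let $\mathbf s=\nabla\ln p_{\mathbf A}(\mathbf U)$ and $\mathbf v=\nabla\ln q(\mathbf U)$, and write $J=J(\mathbf W|\mathbf A)=E\|\mathbf s\|^2$. By (28),

$$\mathbf s=-\frac{\mathbf W-\delta_{\mathbf A}}r-\frac{\mathbf v}\theta .$$

Since $E[\mathbf s|\mathbf A]=\mathbf 0$, (27) gives

$$E[\mathbf v|\mathbf A]=-\frac\theta r(m_{\mathbf A}-\delta_{\mathbf A})=-\frac{m_{\mathbf A}}\ell .$$

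Put $\tilde{\mathbf W}=\mathbf W-m_{\mathbf A}$ and $\tilde{\mathbf v}=\mathbf v-E[\mathbf v|\mathbf A]$. Then

$$\mathbf s=-\frac{\tilde{\mathbf W}}r-\frac{\tilde{\mathbf v}}\theta,\qquad \frac B{\ell^2}=E\|\mathbf v\|^2-E\|\tilde{\mathbf v}\|^2. \tag{29}$$

Integration by parts gives $E\langle\mathbf s,\tilde{\mathbf W}\rangle=-n$. Since $q=\sum_a\pi_ap_a$, we have $E[\mathbf s|\mathbf U]=\mathbf v$. Hence $E\langle\mathbf s,\tilde{\mathbf v}\rangle=E\langle\mathbf s,\mathbf v\rangle=E\|\mathbf v\|^2$.

Taking the inner product of the first equation in (29) with $\mathbf s$ gives

$$E\|\mathbf v\|^2=\theta\Big(\frac nr-J\Big)=\frac{n\theta}r(1-j).$$

The same equation gives

$$E\|\tilde{\mathbf v}\|^2=\theta^2E\Big\|\mathbf s+\frac{\tilde{\mathbf W}}r\Big\|^2=\frac{n\theta^2}r(j-2+k).$$

Substituting both into the second equation in (29) yields (20). $\square$

## Appendix III

### Proof of Theorem 4

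Put $p=1/K\le\frac12$. The function $\tau_K(L)$ is continuous, increasing and unbounded on $[1,\infty)$. By (15), $\tau_K(1)\le t_K$. We may therefore choose $L\ge1$ with $\tau_K(L)=t$, where $t$ is given in (4).

Let $x=1/L$ and $\omega(x)=p+(1-p)e^x$, so that $t=\omega(x)/x$. Subtracting (4) from (12) gives

$$C_K(P)-R_K(P)\le\frac12\Big[x-\ln\omega(x)-\frac{px}{\omega(x)}\Big]=\frac{p(1-p)}2\int_0^x\frac{se^s}{\omega(s)^2}\,ds. \tag{30}$$

The equality follows by differentiating in $x$. For $p\le\frac12$ we have $\omega(s)\ge(1+e^s)/2\ge e^{s/2}$, so (30) is at most $x^2/(4K)$. Finally, $x\le1$ and $x=\omega(x)/t\le e/P$. This proves (16).

For the second claim, note that (30) increases with $x$. It is therefore largest when $t=t_K$. Let $L_K$ be the corresponding value of $L$. The constant term in (4) vanishes at $t_K$, so the gap is at most $b(L_K)$. We show that $L_K<L_0\triangleq1.433$ for all $K\ge2$.

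Regard $\tau=L_0\big(p+(1-p)e^{1/L_0}\big)$ as a function of $p\in[0,\frac12]$. It is linear, with slope less than $-1.446$, and at $p=\frac12$ it lies in $(2.156,\,2.157)$. Put $\zeta(p)=\tau(1-\ln\tau)-p$. Then

$$\frac{d\zeta}{dp}\ge1.446\ln2.156-1>0,\qquad\zeta\big(\tfrac12\big)<2.156\,(1-\ln2.156)-\tfrac12<0 .$$

So $\zeta<0$ on $[0,\frac12]$. Since $t(1-\ln t)$ decreases for $t>1$, this means that $\tau_K(L_0)>t_K$, and hence $L_K<L_0$. As $b$ is increasing, the gap is at most $b(1.433)<0.0289$ nat, which is less than $0.042$ bit. $\square$
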